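# A Short Proof of the Exact Penalty Theorem for Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mathematical program with vanishing constraints (MPVC) with continuously differentiable constraints and a locally Lipschitz objective, the MPVC-tailored penalty function is known to be exact at each local minimizer that satisfies MPVC-generalized pseudonormality. We give a short, self-contained proof that uses only compactness and ordinary differentiation. It needs no subdifferentials, normal cones or prior error bound, and it uses the constraint qualification at the minimizer only. The same argument covers the known extension to MPVC-generalized quasinormality.

**Keywords:** Mathematical programs with vanishing constraints, Pseudonormality, Quasinormality, Exact penalty

## 1. Introduction

This paper concerns the *mathematical program with vanishing constraints*

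$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le 0, && i=1,\dots,p;\\
& h_i(x)=0, && i=1,\dots,l;\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0, && i=1,\dots,m.
\end{aligned}\tag{1.1}
$$

The functions $g_i,h_i,G_i,H_i:\mathbb R^n\to\mathbb R$ are continuously differentiable throughout. The objective $f:\mathbb R^n\to\mathbb R$ need only be Lipschitz continuous near the point under study. We write $X$ for the feasible set.

Such problems arise in structural optimization and often violate the standard constraint qualifications [1]. Hoheisel, Kanzow and Outrata [2] therefore proposed the tailored penalty function $P_\alpha=f+\alpha\rho$, where

$$
\rho(x)=\sum_{i=1}^p \operatorname{dist}_{(-\infty,0]}(g_i(x))+\sum_{i=1}^l \operatorname{dist}_{\{0\}}(h_i(x))+\sum_{i=1}^m \operatorname{dist}_C(G_i(x),H_i(x)).
$$

Here $C=\{(a,b)\in\mathbb R^2: b\ge0,\ ab\le0\}$, and $\operatorname{dist}$ refers to the $l_1$-norm. The penalty function is *exact* at a local minimizer $x^*$ of (1.1) if $x^*$ is a local minimizer of $P_\alpha$ for all sufficiently large $\alpha$.

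Exactness was obtained in [2] under a Mangasarian–Fromovitz type condition. Building on [3, 4], Hu, Zhang, Chen and Tang [5, Theorem 3.1] weakened this condition to MPVC-generalized pseudonormality. Their argument uses nonsmooth calculus, a nine-case formula for the subdifferential of $\operatorname{dist}_C$, and the persistence of pseudonormality at nearby feasible points, the proof of which they omit. Nath and Khare [6] obtained exactness under MPVC-generalized quasinormality from an error bound [7], which in turn rests on enhanced stationarity conditions and a persistence lemma. Related error bounds for other constraint systems appear in [8, 9, 10].

The shortest earlier route known to us, and the closest to ours, is that of Benko, Červinka and Hoheisel [11, Lemma 3.1 and Theorem 3.2]. They work more generally, with arbitrary closed sets and directional conditions. They derive an error bound from Ekeland's principle, the sum and chain rules for limiting subdifferentials, and the subdifferential formula for a distance function. To reach the theorem of [5] from there, one must still compute the limiting normal cone of $C$, translate the abstract constraint qualification into its MPVC form, and pass from the error bound to exactness.

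We show that the theorem can be proved directly by elementary calculus. As in [11], the multiplier is a limit of normalized residuals at infeasible points. Two observations shorten the argument. First, those points can be obtained straight from the failure of exactness, by one minimization and one chain of inequalities. Second, the residual can be chosen so that each entry is either zero or the value of a constraint function. All the sign conditions then follow from the single implication (3.5) below. The results themselves are known, and our contribution is the proof. No cited result is used in it, and the borrowed ideas are credited in Remark 3.1.

## 2. Constraint Qualifications for MPVC

Fix $x^*\in X$, and put $I_g=\{i:g_i(x^*)=0\}$ and $I_+=\{i:H_i(x^*)>0\}$. The set $\{1,\dots,m\}$ splits into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the first subscript is the sign of $H_i(x^*)$ and the second is the sign of $G_i(x^*)$. Both constraint qualifications concern multipliers $(\lambda,\mu,\gamma,\nu)$ with the following properties.

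(i) The gradients satisfy

$$
\sum_{i=1}^p\lambda_i\nabla g_i(x^*)+\sum_{i=1}^l\mu_i\nabla h_i(x^*)-\sum_{i=1}^m\gamma_i\nabla H_i(x^*)+\sum_{i=1}^m\nu_i\nabla G_i(x^*)=0.
$$

(ii) The signs satisfy

- $\lambda_i\ge0$ for $i\in I_g$, and $\lambda_i=0$ otherwise;
- $\nu_i\ge0$ for $i\in I_{+0}\cup I_{00}$, and $\nu_i=0$ otherwise;
- $\gamma_i=0$ for $i\in I_+$, $\gamma_i\ge0$ for $i\in I_{0-}$, and $\gamma_i\nu_i=0$ for $i\in I_{00}$.

**Definition 2.1** [5] *MPVC-generalized pseudonormality holds at $x^*$ if no multiplier satisfying (i) and (ii) admits a sequence $x^k\to x^*$ such that, for every $k$,*

$$
\sum_{i=1}^p\lambda_i g_i(x^k)+\sum_{i=1}^l\mu_i h_i(x^k)+\sum_{i=1}^m(-\gamma_i)H_i(x^k)+\sum_{i=1}^m\nu_i G_i(x^k)>0.\tag{2.1}
$$

**Definition 2.2** [6] *MPVC-generalized quasinormality holds at $x^*$ if no nonzero multiplier satisfying (i) and (ii) admits a sequence $x^k\to x^*$ such that, for every $k$, each individual summand in (2.1) with a nonzero coefficient is positive.*

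**Remark 2.1** Adding the summands shows that pseudonormality implies quasinormality. The definition of quasinormality in [5] imposes the condition on $H_i(x^k)$ only for $\gamma_i>0$. That version also implies Definition 2.2, so it is covered below.

## 3. A Direct Proof of the Exact Penalty Result for MPVC

We collect the constraints of (1.1) in the inclusion $F(x)\in\Lambda$, where

$$
F=\big(g,\,h,\,(G_1,H_1),\dots,(G_m,H_m)\big),\qquad \Lambda=(-\infty,0]^p\times\{0\}^l\times C^m .
$$

Let $\|\cdot\|$ be the Euclidean norm, and set

$$
\varphi(x)=\min_{z\in\Lambda}\|F(x)-z\|.
$$

The function $\varphi$ is continuous and vanishes exactly on $X$. Since $\rho(x)$ is the $l_1$-distance from $F(x)$ to $\Lambda$, we have $\varphi\le\rho$.

We call a component of $F$ *violated at $x$* in the following cases:

$$
\begin{array}{ll}
g_i, & \text{if } g_i(x)>0;\\
h_i, & \text{if } h_i(x)\ne0;\\
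G_i, & \text{if } 0<G_i(x)<H_i(x);\\
H_i, & \text{if } H_i(x)<0\ \text{ or }\ 0<H_i(x)\le G_i(x).
\end{array}\tag{3.1}
$$

In particular, $G_i$ and $H_i$ are never violated at the same point. One auxiliary fact is needed.

**Lemma 3.1** *Replacing the violated components of $F(x)$ by zero gives a point $z\in\Lambda$ with $\|F(x)-z\|=\varphi(x)$.*

*Proof.* It suffices to treat each factor of $\Lambda$, and the claim is clear for $(-\infty,0]$ and $\{0\}$. Let $(a,b)=(G_i(x),H_i(x))$. If $(a,b)\in C$, nothing is replaced. If $b<0$, the new pair is $(a,0)\in C$. It is nearest because all points of $C$ have a nonnegative second coordinate. In the remaining case $a,b>0$, the new pair is $(0,b)$ or $(a,0)$, and it lies in $C$ at distance $\min\{a,b\}$. It is nearest because each $(a',b')\in C$ has $a'\le0$ or $b'=0$. ■

**Theorem 3.1** *Suppose that $g,h,G,H$ are continuously differentiable and that $f$ is Lipschitz continuous near a local minimizer $x^*$ of (1.1). If $x^*$ satisfies MPVC-generalized pseudonormality, or merely MPVC-generalized quasinormality, then $P_\alpha$ is exact at $x^*$.*

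*Proof.* Choose $L>0$ and a ball $B$ centered at $x^*$ such that $f$ is $L$-Lipschitz on $B$ and $f\ge f(x^*)$ on $B\cap X$. Suppose that exactness fails. Since $P_\alpha$ is nondecreasing in $\alpha$ and $P_\alpha(x^*)=f(x^*)$, the point $x^*$ is not a local minimizer of any $P_k$, $k=1,2,\dots$. As $\varphi\le\rho$, there are points $y^k\in B$ with $y^k\to x^*$ and

$$
f(y^k)+k\varphi(y^k)<f(x^*).
$$

*Step 1: the sequence.* Let $x^k$ minimize the continuous coercive function

$$
x\mapsto k\varphi(x)+L\|x-y^k\|\tag{3.2}
$$

over $\mathbb R^n$. Comparing its values at $x^k$ and $y^k$ gives the first inequality in

$$
L\|x^k-y^k\|\le k\varphi(y^k)<f(x^*)-f(y^k)\le L\|x^*-y^k\|.\tag{3.3}
$$

Hence $x^k\to x^*$, and we may assume that $x^k\in B$. By (3.3) again, $f(x^k)\le f(y^k)+L\|x^k-y^k\|<f(x^*)$. Thus $x^k\notin X$, that is, $\varphi(x^k)>0$.

*Step 2: the multiplier.* Let $z^k$ be the point given by Lemma 3.1 at $x^k$, and put $\psi_k(x)=\|F(x)-z^k\|$. Then $\psi_k\ge\varphi$ and $\psi_k(x^k)=\varphi(x^k)>0$. So $\psi_k$ is differentiable at $x^k$, with gradient

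$$
v^k=F'(x^k)^T\eta^k,\qquad\text{where}\quad \eta^k=\frac{F(x^k)-z^k}{\varphi(x^k)},\quad \|\eta^k\|=1.
$$

Since $x^k$ minimizes (3.2), the triangle inequality gives, for all $x$,

$$
\psi_k(x)-\psi_k(x^k)\ge\varphi(x)-\varphi(x^k)\ge-\frac Lk\|x-x^k\|.
$$

Taking $x=x^k-tv^k$, dividing by $t$ and letting $t\downarrow0$, we get $\|v^k\|\le L/k$. Pass to a subsequence on which $\eta^k\to\eta$. Then

$$
\|\eta\|=1,\qquad F'(x^*)^T\eta=0.\tag{3.4}
$$

Denote the entries of $\eta$ belonging to $g_i,h_i,G_i,H_i$ by $\lambda_i,\mu_i,\nu_i,-\gamma_i$, respectively. By (3.4), this multiplier is nonzero and satisfies (i).

*Step 3: the signs.* By the choice of $z^k$, the entry $\eta^k_j$ equals $F_j(x^k)/\varphi(x^k)$ if $F_j$ is violated at $x^k$, and it is zero otherwise. If $\eta_j\ne0$, then $\eta_j\eta_j^k>0$ for large $k$. After discarding finitely many terms, we therefore have, for every $k$ and $j$,

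$$
\eta_j\ne0\quad\Longrightarrow\quad F_j\text{ is violated at }x^k\ \text{ and }\ \eta_jF_j(x^k)>0.\tag{3.5}
$$

This contains the sequential condition of Definition 2.2. It also gives (ii), as the following table shows. The middle column restates (3.5) using (3.1). The last column follows by letting $k\to\infty$, since feasibility gives $g_i(x^*)\le0$ and $\min\{G_i(x^*),H_i(x^*)\}\le0$.

| If | then, for every $k$, | and so |
|---|---|---|
| $\lambda_i\ne0$ | $g_i(x^k)>0$ and $\lambda_i>0$ | $i\in I_g$ |
| $\nu_i\ne0$ | $0<G_i(x^k)<H_i(x^k)$, $\nu_i>0$ and $\gamma_i=0$ | $i\in I_{+0}\cup I_{00}$ |
| $\gamma_i>0$ | $H_i(x^k)<0$ | $i\notin I_+$ |
| $\gamma_i<0$ | $0<H_i(x^k)\le G_i(x^k)$ | $i\in I_{0+}\cup I_{00}$ |

Thus quasinormality fails at $x^*$, and by Remark 2.1 so does pseudonormality. This contradicts the hypothesis. ■

**Remark 3.1** The individual devices have earlier sources.

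- Minimizing a function plus a multiple of a norm, as in (3.2), is the idea of Hiriart-Urruty's finite-dimensional proof of the variational principle [12]. Abbasov [13, Theorem 3.4] uses it to prove exactness, assuming that the subdifferential of the constraint violation stays away from zero.
- Bounding a distance function from above by fixing a nearest point is standard; see, for example, the proof of [14, Theorem 2.8].
- Obtaining multipliers as limits of normalized violations goes back at least to McShane [15]. Their signs are exploited in [3, 4], and the vectors $\eta^k$ have the same form as those in [11].

The error bound of [7, Theorem 5.2], which is the starting point of the proof in [6], now follows as a special case.

**Corollary 3.1** *If $g,h,G,H$ are continuously differentiable and MPVC-generalized quasinormality holds at $x^*\in X$, then there is $\alpha>0$ such that $\operatorname{dist}_X(x)\le\alpha\rho(x)$ for all $x$ near $x^*$.*

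*Proof.* Apply Theorem 3.1 to $f=-\operatorname{dist}_X$, which is Lipschitz continuous and vanishes on $X$. ■

We close with a problem that is covered by Theorem 3.1 although pseudonormality fails.

**Example 1.** In $\mathbb R^2$, take

$$
f(x)=-\min\{x_1,x_2\},\qquad g(x)=x_2^2-x_2,\qquad H(x)=x_1,\qquad G(x)=x_2 .
$$

Feasible points satisfy $x_1,x_2\ge0$ and $x_1x_2=0$. Hence $f$ vanishes on $X$, and $x^*=(0,0)$ is a minimizer. Conditions (i) and (ii) reduce to $\gamma=0$ and $\lambda=\nu\ge0$.

Pseudonormality fails because $g(x)+G(x)=x_2^2$ is positive along $x^k=(0,1/k)$. Quasinormality holds because $g(x)$ and $G(x)$ are both positive only when $x_2>1$. So $P_\alpha$ is exact at $x^*$ by Theorem 3.1.

Here the threshold is $\alpha=1$. Indeed, $\rho(x)\ge\max\{0,\min\{x_1,x_2\}\}$ gives $P_\alpha\ge0=P_\alpha(x^*)$ for $\alpha\ge1$, while $P_\alpha(t,t)=(\alpha-1)t<0$ for $\alpha<1$ and $0<t<1$.
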